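# Making the Coordinate-Wise Gradient Estimator Small Is Exponentially Hard in Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate-wise zeroth-order methods, including ZO-SVRG-Coord and ZO-SPIDER-Coord, follow a central-difference field in place of the gradient. We ask how many function values are needed to make this field small when its smoothing parameter is fixed. For convex functions on $\mathbb R^d$ with condition number $\kappa$, the answer is governed by $\lambda=\sqrt{d/2}\,(\kappa-1)/(\kappa+1)$. First, for $d\ge3$ the field is monotone for all such functions exactly when $\lambda\le1$, and for large $\lambda$ it can reproduce any prescribed low-dimensional dynamics. Second, suppose the target accuracy is a factor $\rho$ below the usual bias bound. Once $\lambda$ and $\rho$ exceed an absolute constant, the logarithm of the randomized query complexity is
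$$\Theta\big(d\log\kappa+d\log\min\{\lambda,\rho\}+\lambda^2\log\rho\big).$$
Thus $2^{\Omega(d)}$ queries are needed already at $\kappa=1+O(d^{-1/2})$, even if the minimizer is given. An exponential lower bound also holds for every stable linear difference formula with polynomially many nodes.

## 1 Introduction

A standard way to optimize from function values is to run a first-order method with the coordinate-wise estimator
$$\hat\nabla f(x)=\sum_{j=1}^d\frac{f(x+\delta e_j)-f(x-\delta e_j)}{2\delta}\,e_j .$$
Liu et al. (2018) combined it with SVRG and proved convergence with stepsize $O(1/d)$. Ji et al. (2019) raised the stepsize to a constant and introduced ZO-SPIDER-Coord. In their analysis the variance-reduced direction tracks $\hat\nabla f$, and $\delta$ is small enough that the bias $\hat\nabla f-\nabla f$ lies below the target accuracy. With a single component, both algorithms become
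$$x^{t+1}=x^t-\eta\hat\nabla f(x^t).\tag{1}$$

Implementations often fix $\delta$ in advance, as in the experiments of Ji et al. (2019). The natural limit is then a zero of $\hat\nabla f$, and the natural stopping test is that $\|\hat\nabla f\|$ be small. Random two-point estimators cause no difficulty here. Their mean is the gradient of a smoothed objective (Flaxman et al., 2005), which inherits smoothness and strong convexity. For the coordinate-wise estimator, each coordinate differentiates a *different* smoothed objective (Lian et al., 2016). This raises two questions.

- **Q1.** Does $\hat\nabla f$ behave like the gradient of a smooth convex function? The convex analysis of Ji et al. (2019, Lemma 12) treats it as cocoercive.
- **Q2.** Can any algorithm efficiently drive $\|\hat\nabla f\|$ below the bias level when $f$ is strongly convex?

We show that both answers are negative unless the condition number is within $O(d^{-1/2})$ of one.

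### 1.1 Summary of Contributions

For Q1, we find the exact worst-case Lipschitz and monotonicity constants of $\hat\nabla f$ (Theorem 1). We then show that, in high dimension, $\hat\nabla f$ can contain any given smooth vector field (Theorem 2). In particular, iteration (1) can circle forever on a strongly convex function.

For Q2, we determine the query complexity up to an absolute constant in the exponent, jointly in dimension, condition number and accuracy (Theorem 3 and Table 1). The lower bound applies to all randomized algorithms. Theorem 4 extends exponential hardness to other difference formulas.

**Table 1.** Function queries $Q$ needed to make $\|\hat\nabla f\|$ a factor $\rho$ smaller than the bias bound, given the minimizer. The last two rows assume that $\lambda$ and $\rho$ exceed an absolute constant.

| Regime | Query complexity |
|---|---|
| $\rho\le1$ | $Q=0$ |
| $\lambda<1<\rho$ | $Q\le2d\lceil\log\rho/\log(1/\lambda)\rceil$ |
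| $\kappa=1+\Theta(d^{-1/2})$ | $\log Q=\Theta(d+\log\rho)$ |
| $\kappa\ge2$ | $Q=(\kappa\rho)^{\Theta(d)}$ |

### 1.2 Related Work

**Finite differences in optimization.** Existing analyses mostly treat the estimator as an inexact gradient (Ji et al., 2019; Berahas et al., 2022). Implicit filtering works at one scale at a time, and one of its exit tests is a small difference gradient (Kelley, 1999). Minimizing a smooth strongly convex function takes only polynomially many exact values; see Wu et al. (2026) for recent bounds. We know of no earlier complexity bound for making the difference field itself small below its bias.

**Fixed-point lower bounds.** Hirsch et al. (1989) proved exponential lower bounds for Brouwer fixed points by hiding a long path. Later work covers randomized algorithms (Chen and Teng, 2007), the Euclidean norm (Rubinstein, 2016) and smooth maps (Bernasconi et al., 2026). Reaching $\kappa=1+O(d^{-1/2})$ requires a property that these statements do not provide: every output coordinate must have gradient and Hessian of norm $O(d^{-1/2})$. Lemma 2 constructs such maps. It borrows the path surrounded by backward flow from Hirsch et al., the well-separated vertices from Rubinstein, and the cone over a path from Lin and Sternfeld (1985).

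**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $D^p$ for the $p$-th derivative. The letter $C$ denotes an absolute constant that may change between occurrences. The symbols $O,\Omega,\Theta$ hide absolute constants.

## 2 Regularity of the Coordinate-Wise Estimator

For $0\le\mu<L$, let $\mathcal F(\mu,L)$ be the class of $\mu$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient. Put
$$m=\frac{L+\mu}2,\qquad r=\frac{L-\mu}2,\qquad \lambda=\frac rm\sqrt{\frac d2},\qquad B=\frac{r\delta\sqrt d}2 .$$
Then $f\in\mathcal F(\mu,L)$ exactly when $f=\frac m2\|x\|^2-g$ with $\nabla g$ being $r$-Lipschitz. Central differences are exact on quadratics, and Taylor's formula gives
$$\|\hat\nabla g-\nabla g\|_\infty\le\tfrac\delta2\operatorname{Lip}(\nabla g),\qquad\text{hence}\qquad\|\hat\nabla f-\nabla f\|\le B.\tag{2}$$

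### 2.1 Sharp Lipschitz and Monotonicity Constants

**Theorem 1.** *Let $d\ge3$ and $f\in\mathcal F(\mu,L)$. The map $\Phi(x)=x-\hat\nabla f(x)/m$ is $\lambda$-Lipschitz. Consequently,*
$$\|\hat\nabla f(x)-\hat\nabla f(y)\|\le m(1+\lambda)\|x-y\|,$$
$$\langle\hat\nabla f(x)-\hat\nabla f(y),x-y\rangle\ge m(1-\lambda)\|x-y\|^2 .$$
*Neither constant can be improved, for any $\delta>0$.*

The estimator is therefore monotone throughout the class if and only if $\lambda\le1$. For $\mu=0$, its worst Lipschitz constant is $\frac L2(1+\sqrt{d/2})$. This explains the factor $d$ in the variance bound of Liu et al. (2018). A dimension-free bound on differences of $\hat\nabla f$ needs an additive error, such as the $O(L^2d\delta^2)$ term of Ji et al. (2019).

Theorem 1 and (2) immediately give the two easy regimes.

**Corollary 1.** *Every minimizer $x^*$ satisfies $\|\hat\nabla f(x^*)\|\le B$. If $d\ge3$ and $\lambda<1$, then (1) with $\eta=1/m$ satisfies $\|\hat\nabla f(x^t)\|\le\lambda^t\|\hat\nabla f(x^0)\|$.*

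### 2.2 Universality above the Threshold

**Theorem 2.** *Let $X$ be a smooth vector field on $\mathbb R^k$. There is a constant $C_X$, depending only on $k$ and the $C^2$ norm of $X$ on the ball of radius 3, with the following property. If $\lambda\ge C_X$, there are a $C^\infty$ function $f\in\mathcal F(\mu,L)$ and a linear isometry $U:\mathbb R^k\to\mathbb R^d$ such that*
$$\hat\nabla f(\delta Uy)=m\delta\,UX(y)\qquad\text{whenever }\|y\|\le1.$$

On this ball, (1) is exactly Euler's method for $\dot y=-X(y)$ with step $\eta m$.

**Corollary 2.** *If $\lambda\ge C$ and $0<\eta\le1/L$, then for some $f\in\mathcal F(\mu,L)$ and some $x^0$, iteration (1) moves around a circle by a fixed nonzero angle per step.*

Along this orbit, $\sum_{t=1}^{q}\|\hat\nabla f(x^t)-\hat\nabla f(x^{t-1})\|^2$ grows linearly in $q$. Lemma 12 of Ji et al. (2019) bounds this sum independently of $q$, so that lemma is false as stated. Their nonconvex theorems do not use it.

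## 3 Query Complexity of Making the Estimator Small

### 3.1 Matching Upper and Lower Bounds

Let $\mu>0$ and $\kappa=L/\mu$. A zero of $\hat\nabla f$ then always exists (Appendix B). To separate our problem from minimization, we give the minimizer to the algorithm.

**Definition 1.** For $\varepsilon>0$, put $\rho=B/\varepsilon$. Let $Q$ be the least number of function queries with which a randomized algorithm outputs, with probability at least $2/3$, a point satisfying $\|\hat\nabla f(x)\|\le\varepsilon$, for every $f\in\mathcal F(\mu,L)$ minimized at the origin.

**Theorem 3.** *There is an absolute constant $C_0$ such that, whenever $\lambda,\rho\ge C_0$,*
$$\log Q=\Theta\big(d\log\kappa+d\log\min\{\lambda,\rho\}+\lambda^2\log\rho\big).$$
*The lower bound holds for $C^\infty$ functions, even if each query returns all derivatives.*

Thus accuracy $B$ is free, whereas accuracy $B/C_0$ costs $2^{\Omega(d)}$ queries. Decreasing $\delta$ lowers $B$ but does not remove this transition.

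The first two terms pay for locating a small neighborhood of a zero. Within that neighborhood, $\Phi$ contracts in all but $O(\lambda^2)$ directions. The last term pays for searching those directions.

### 3.2 Other Difference Formulas

Consider a linear formula that is exact on affine functions:
$$\mathcal Gf(x)=\frac1\delta\sum_{i=1}^Nf(x+\delta u_i)\,w_i,\qquad\sum_iw_i=0,\qquad\sum_iw_iu_i^\top=I .$$
For $\Gamma\ge1$, call it *$\Gamma$-stable* if
$$\|u_i-u_j\|\ge1\ \ (i\ne j),\qquad\|u_i\|\le\Gamma,\qquad\Big\|\sum_i\xi_iw_i\Big\|\le\Gamma\sqrt d\ \ \text{for all }\xi\in[-1,1]^N .$$
The last condition limits the amplification of evaluation errors. Forward and central differences of any fixed order, in any orthonormal basis, have $\Gamma$ and $N/d$ bounded independently of $d$.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\mathcal G$ be $\Gamma$-stable and $\lambda\ge C\Gamma^3\log N$. Finding a point with*
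$$\|\mathcal Gf(x)\|\le\frac{m\delta}{C\Gamma^2\sqrt{\log N}}$$
*with probability $2/3$ on $\mathcal F(\mu,L)$ requires $2^{d/C}$ queries, even if the minimizer is known to within distance $\delta$.*

## 4 Conclusion

With a fixed smoothing parameter, the coordinate-wise estimator of an almost perfectly conditioned convex function can encode a hard fixed-point problem. Guarantees that stop at the bias level therefore cannot in general be upgraded to efficient convergence to a zero of the estimator. This does not obstruct minimizing $f$, which remains easy if $\delta$ may shrink. The monotonicity threshold is exact, but the complexity thresholds are located only up to constants: Theorem 3 does not cover $1\le\lambda<C_0$ or $1<\rho<C_0$.

# Supplementary Materials: Technical Proofs

Replacing $f(x)$ by $f(\delta x)/(m\delta^2)$ and rescaling $\varepsilon$ preserves $\lambda,\rho,\kappa$. We therefore assume $\delta=m=1$, so that
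$$r=\lambda\sqrt{2/d}\le1,\qquad d\ge2\lambda^2,\qquad\varepsilon=\frac{\lambda}{\sqrt2\,\rho},\qquad\Phi=\hat\nabla g .$$
Fix a smooth nondecreasing function $\chi$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. The cutoff $\omega(x)=\chi((9-\|x\|^2)/5)$ equals 1 for $\|x\|\le2$ and 0 for $\|x\|\ge3$. Its first two derivatives are bounded independently of the dimension.

## A Proofs for Section 2

### A.1 Auxiliary Lemma

The following construction stores the $j$-th coordinate of a vector field where the $j$-th difference will read it. Fix a smooth $b:\mathbb R\to[0,1]$ equal to 1 on $[-\frac14,\frac14]$ and supported in $(-\frac12,\frac12)$.

**Lemma 1.** *There is an absolute $c_1\in(0,1)$ such that the following holds. Let $R\ge1$ and $0<a\le c_1r$. Let $V:\mathbb R^d\to\mathbb R^d$ be smooth and vanish for $\|x\|\ge R$, with $\|D^pV_j\|\le aR^{-p}$ for all $j$ and $p=0,1,2$. Define*
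$$g_j(x)=2b(x_j-1)V_j(x-e_j),\qquad g=\sum_jg_j,\qquad f=\tfrac12\|x\|^2-g .$$

*(a) The function $f$ belongs to $\mathcal F(\mu,L)$ and is minimized at 0.*

*(b) If $\|x\|_\infty\le\frac14$, then $\hat\nabla f(x)=x-V(x)$.*

*(c) For any $x$, if $\|\hat\nabla f(x)\|\le\varepsilon\le R$, then $\|x-V(x)\|\le C\varepsilon(1+\varepsilon a\sqrt d/R^2)$.*

*Proof.* (a) On the support of $g_j$ we have $x_j\ge\frac12$ and $\|x\|\le2R$. Hence at most $16R^2$ supports contain any given point. Suppressing arguments,
$$\tfrac12\nabla^2g=\operatorname{diag}(b''V_j)+\sum_jb'\,(e_j\nabla V_j^\top+\nabla V_je_j^\top)+\sum_jb\,\nabla^2V_j .$$
The three terms have norms at most $Ca$, $C\sqrt{16R^2}\,a/R$ and $16a$, using the Frobenius norm for the second. For small $c_1$ this gives $\|\nabla^2g\|\le r/4$. Also, $g$ vanishes on $[-\frac12,\frac12]^d$.

(b) If $|x_j|\le\frac14$, then $g_j(x+e_j)=2V_j(x)$ and $g_j$ vanishes at all the other points $x\pm e_i$. Thus
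$$\hat\nabla g_j(x)=V_j(x)e_j\qquad\text{whenever }|x_j|\le\tfrac14.\tag{3}$$
Summing over $j$ proves (b).

(c) Let $I=\{j:|x_j|>\frac14\}$, and let $t$ be the distance from $x$ to $[-\frac18,\frac18]^d$. Since $\nabla g$ vanishes on this cube, $\|\nabla g(x)\|\le t/4$. By (2),
$$x=\hat\nabla f(x)+\nabla g(x)+\zeta\qquad\text{with }\|\zeta\|_\infty\le\tfrac18 .$$
Hence $t\le\varepsilon+t/4$, and $|I|\le64t^2\le256\varepsilon^2$.

For $j\in I$, the $j$-th coordinate of $\hat\nabla g_j(x)-V_j(x)e_j$ has magnitude at most $3a$. The other coordinates are those of $2b(x_j-1)\hat\nabla V_j(x-e_j)$. By (2), their norm is at most $2a/R+a\sqrt d/R^2$. Together with (3), this gives
$$\|x-V(x)\|\le\varepsilon+3a\sqrt{|I|}+|I|\big(2a/R+a\sqrt d/R^2\big).$$
The claim follows from $a\le1$ and $\varepsilon\le R$. ∎

### A.2 Proof of Theorem 1

Fix $x$ and a unit vector $v$. The function $\varphi(u)=\langle\nabla g(x+u),v\rangle$ is $r$-Lipschitz, and
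$$t_j:=|(D\Phi(x)v)_j|=\tfrac12\big(\varphi(s_je_j)-\varphi(-s_je_j)\big)\le r$$
for suitable signs $s_j$. For $i\ne j$,
$$2(t_i+t_j)=[\varphi(s_ie_i)-\varphi(-s_je_j)]+[\varphi(s_je_j)-\varphi(-s_ie_i)]\le2\sqrt2\,r .$$
Let $t=\max_jt_j$. If $t\le r/\sqrt2$, then $\sum_jt_j^2\le dr^2/2$. Otherwise
$$\sum_jt_j^2\le t^2+(d-1)(\sqrt2r-t)^2 .$$
The right side is convex in $t\in[r/\sqrt2,r]$, and for $d\ge3$ it is at most $dr^2/2$ at both endpoints. Thus $\|D\Phi\|\le\lambda$, which gives both inequalities.

For sharpness we use the following interpolation theorem (Wells, 1973; Taylor et al., 2017). Values $a_i$ and gradients $z_i$ at finitely many points $u_i$ extend to a function with $r$-Lipschitz gradient if and only if, for all $i,j$,
$$a_i-a_j-\tfrac12\langle z_i+z_j,u_i-u_j\rangle\le\tfrac r4\|u_i-u_j\|^2-\tfrac1{4r}\|z_i-z_j\|^2 .$$
Take $v=(1,\dots,1)/\sqrt d$ and the data of $\frac\lambda2\langle v,x\rangle^2$ at the nodes $\pm e_j$. The left side vanishes for quadratic data. The right side is nonnegative because any two nodes satisfy $|\langle v,u-u'\rangle|\le\sqrt{2/d}\,\|u-u'\|$.

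Let $g$ be an extension. The Jacobian of $\hat\nabla g$ at 0 depends only on the gradients at the nodes, so it equals $\lambda vv^\top$. The estimators of $\frac12\|x\|^2\pm g$ therefore have Jacobians $I\pm\lambda vv^\top$ at 0. This shows that both constants are sharp. ∎

### A.3 Proofs of Theorem 2 and Corollary 2

For $k\le d$, let the columns of $U$ be the normalized indicators of $k$ disjoint blocks of $\lfloor d/k\rfloor$ coordinates. Each row of $U$ has norm at most $\sqrt{2k/d}\le\sqrt k/\lambda$. Suppose $W:\mathbb R^k\to\mathbb R^k$ is smooth, with $C^2$ norm at most $M_W\ge1$ on the ball of radius 3. Then
$$V(x)=\omega(x)\,UW(U^\top x)\tag{4}$$
satisfies the hypotheses of Lemma 1 with $R=3$ and $a=CM_W\sqrt{k/d}$, provided $\lambda\ge CM_W\sqrt k$.

For Theorem 2, take $W(y)=y-X(y)$. If $\|y\|\le1$, then $\|Uy\|_\infty\le\frac14$, and Lemma 1(b) gives $\hat\nabla f(Uy)=UX(y)$.

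For Corollary 2, take $k=2$ and $X=(I-O_\eta)/\eta$, where $O_\eta$ is rotation by the angle $\eta\le1$. Since $\|X\|\le1$, the constant $C_X$ is absolute. Starting from $Uy$ with $\|y\|=1$, iteration (1) gives $x^t=UO_\eta^ty$. ∎

## B Proof of the Upper Bound in Theorem 3

The map $\nabla f$ is a bijection with $1/\mu$-Lipschitz inverse, and $\nabla f(0)=0$. For any $v$, the continuous map
$$x\mapsto(\nabla f)^{-1}\big(v+\nabla f(x)-\hat\nabla f(x)\big)$$
takes values in the ball of radius $(\|v\|+B)/\mu$. By Brouwer's theorem, that ball contains a solution of $\hat\nabla f(x)=v$.

**Case $\rho\le\lambda$.** By (2), the set $Z=\{x:\|\hat\nabla f(x)\|\le\varepsilon\}$ lies in the ball of radius $2B/\mu$. We have just shown that $\hat\nabla f$ maps $Z$ onto the ball of radius $\varepsilon$.

Each row of the Jacobian of $\hat\nabla f$ has norm at most $L$. By Hadamard's inequality, its determinant has magnitude at most $L^d$. The area formula then shows that $Z$ has at least the volume of a ball of radius $\varepsilon/L$.

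A uniform point of the ball of radius $2B/\mu$ therefore lies in $Z$ with probability at least $(2\kappa\rho)^{-d}$. Testing $\lceil2(2\kappa\rho)^d\rceil$ independent points gives $\log Q=O(d\log(\kappa\rho))$.

**Case $\rho>\lambda$.** Each row of $D\Phi$ has norm at most $r$ and is $r$-Lipschitz. Hence $\|D\Phi\|_F\le2\lambda$, and $D\Phi$ is $2\lambda$-Lipschitz in Frobenius norm. There is a point $z=\Phi(z)$ with $\|z\|\le B/\mu\le\kappa\lambda$.

Put $s=1/(16\lambda)$ and $s'=1/(32\rho)\le s/2$. For every $x_0$ in an $s$-net of the ball of radius $\kappa\lambda$, do the following.

1. From $d+1$ evaluations of $\Phi$ close to $x_0$, compute $J$ with $\|J-D\Phi(x_0)\|_F\le\frac18$.
2. Let $\Pi$ project orthogonally onto the left singular vectors of $J$ with singular values above $\frac18$. Its rank is at most $64\|J\|_F^2\le576\lambda^2$.
3. For each $p$ in an $s'$-net of the radius-$s$ ball about $\Pi x_0$ in the range of $\Pi$, start at $x_0$ and iterate $x\leftarrow p+(I-\Pi)\Phi(x)$ for $\lceil\log_2(s/s')\rceil$ steps. Test the final point.

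Some pair satisfies $\|x_0-z\|\le s$ and $\|p-\Pi z\|\le s'$. Within distance $2s$ of this $x_0$,
$$\|(I-\Pi)D\Phi\|\le\tfrac18+\tfrac18+4\lambda s=\tfrac12 .$$
So if $\|x-z\|\le s$, the next iterate is within $s'+\frac12\|x-z\|\le s$ of $z$. The final iterate is within $3s'$ of $z$, and Theorem 1 gives $\|\hat\nabla f(x)\|\le3(1+\lambda)s'\le\varepsilon$.

The two nets can be chosen with at most $(1+32\kappa\lambda^2)^d$ and $(1+4\rho/\lambda)^{576\lambda^2}$ points. Hence $\log Q=O(d\log(\kappa\lambda)+\lambda^2\log\rho)$. ∎

## C Proofs of the Lower Bounds

### C.1 Auxiliary Lemma

**Lemma 2.** *There is an absolute constant $K$ such that, for all $k,H\ge K$, there is a family of smooth maps $F:\mathbb R^k\to\mathbb R^k$ with the following properties.*

*(a) Each $F$ satisfies $\|F\|\le\frac32$, vanishes for $\|y\|\ge3$, and has $\|D^pF_j\|\le H/\sqrt k$ for all $j$ and $p=0,1,2$.*

*(b) Any randomized algorithm that finds $y$ with $\|y-F(y)\|\le1/H$, with probability $2/3$ on every member, needs $H^{k/K}$ queries. This holds even if queries return all derivatives of $F$.*

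*Proof.* **Construction.** Let $n=\lfloor k/3\rfloor$ and fix three disjoint blocks of $n$ coordinates. Let $v_1,v_2$ be supported on the first and second blocks respectively, with entries $\pm n^{-1/2}$ there. Let $p_t$, $t\in\mathbb Z$, be independent and uniform on the cube $[-n^{-1/2},n^{-1/2}]^n$ in the third block. The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$, so
$$\Pr(\|p_t-z\|\le\beta)\le(3\beta)^n\qquad\text{for all }z\text{ and }\beta>0.\tag{5}$$
For $n\ge2$, this remains true if $p_t$ is conditioned on an event of probability at least $\frac12$.

For $t\in\mathbb Z$ and $\alpha\in[0,1]$, define the smooth curves
$$P(t+\alpha)=(1-\chi(\alpha))p_t+\chi(\alpha)p_{t+1},\qquad\gamma(s)=\cos(2\pi s)v_1+\sin(2\pi s)v_2+P(s).$$
Given $y$, let $z$ be its third block, and write
$$\langle y,v_1\rangle+\mathrm i\langle y,v_2\rangle=\tau e^{2\pi\mathrm is},\qquad\tau\ge0 .$$
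For $\tau>0$, the possible values of $s$ form a coset $S(y)$ of $\mathbb Z$. For a small $h>0$ and an integer $T$, put
$$\chi_i=\chi(5\tau-i),\qquad\sigma(s)=(s-2)\chi(s-2),$$
$$\theta_s=\chi(s+2)\,\chi(T-s)\,\chi\big(2-\|z-\tau P(s)\|^2/h^2\big),$$
$$F^T(y)=\omega(y)\Big[(1-\chi_1)\gamma(0)+\chi_1\sum_{s\in S(y)}\theta_s\big(1-(1-\chi_2)\chi(s-1)\big)\,\gamma\big(\sigma(s+4\chi_3)\big)\Big].$$
The sum is omitted where $\chi_1=0$, and $F^T$ is smooth. Near the cone over $\gamma$, it moves the parameter $s$ backward when $\tau\le\frac35$ and forward when $\tau\ge\frac45$. Take $T=\lfloor h^{-n/8}\rfloor$ and $F=F^T$.

**Separation.** Call $s\in S(y)\cap[-2,T]$ *active* at $y$ if $\tau\ge\frac15$ and $\|z-\tau P(s)\|\le2h$. The contribution of an inactive $s$ vanishes in a neighborhood of $y$.

Let $\mathcal E$ be the event that $\|P(s)-P(s')\|>20h$ for all $s,s'\in[-2,T]$ differing by a nonzero integer. On $\mathcal E$, each $y$ has at most one active parameter.

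Each of these differences has the form
$$(1-w)(p_t-p_{t'})+w(p_{t+1}-p_{t'+1}),\qquad t<t',\quad w\in[0,1].$$
It is 4-Lipschitz in $w$, and either $p_t$ or $p_{t'+1}$ has a coefficient of magnitude at least $\frac12$. Applying (5) with $\beta=48h$ on an $h$-grid of values of $w$ gives
$$\Pr(\mathcal E^c)\le(T+3)^2\,(2/h)\,(144h)^n.\tag{6}$$
Our family consists of the maps for which $\mathcal E$ holds.

**Proof of (a).** On $\mathcal E$ we can write
$$F(y)=A\gamma(s'),\qquad0\le A\le1.\tag{7}$$
Here $A$ is the sum of the scalar coefficients in the definition. We take $s'=\sigma(s+4\chi_3)$ if an active $s$ makes a nonzero contribution, and $s'=0$ otherwise. Identity (7) is clear when $\chi_1=1$. When $\chi_1<1$, we have $\chi_2=\chi_3=0$, so a nonzero contribution has $s<2$ and is a multiple of $\gamma(0)$. In particular, $\|F\|\le\sqrt2$.

The entries of $\gamma,\gamma',\gamma''$ are $O(k^{-1/2})$. On $\{\tau\ge\frac15,\ \|y\|\le3\}$, the functions $\tau$, $s$ and $z-\tau P(s)$ have bounded first and second derivatives, for each local branch of $s$. The chain rule gives $\|D^pF_j\|\le C_2h^{-2}/\sqrt k$ for $p\le2$, with an absolute $C_2\ge1$. Choosing $h=\sqrt{C_2/H}$ proves (a). It also gives $1/H\le h^2$.

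**Approximate fixed points.** We claim that, on $\mathcal E$,
$$\|y-F(y)\|\le h^2\quad\Longrightarrow\quad\text{some }s\ge T-4\text{ is active at }y.\tag{8}$$
If $s'>T-2$ in (7), this follows from $s'\le s+2$. Suppose instead that $0\le s'\le T-2$.

We have $\omega(y)=1$ and $|\tau-A|\le h^2$. If $\tau\le\frac15$, then $A=1$, which is impossible. So $\tau>\frac15$, and (7) yields an $s\in S(y)$ with
$$|s-s'|\le Ch^2<1,\qquad\|z-\tau P(s)\|\le Ch^2\le h .$$
This $s$ lies in $[-1,T-1]$. It is the active parameter, and $\theta_s=1$. There are two cases.

- If $\tau\le\frac35$, then $\chi_3=0$ and $s'\le\max\{s-2,0\}$. Since $|s-s'|<1$, we get $s<1$. Then $A=1$, contradicting $|\tau-A|\le h^2$.
- If $\tau>\frac35$, then $\chi_1=\chi_2=1$, so $A=1$ and $\tau\ge\frac45$. Thus $\chi_3=1$ and $s'=s+2$, contradicting $|s-s'|<1$.

This proves (8).

**Proof of (b).** Fix a deterministic algorithm with $q-1$ queries, where $4q\le T-3$, and regard its output as a $q$-th query. Consider a simulated run in which the $i$-th query $y_i$ is answered using $F^{4i}$.

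The map $F^{4i}$ depends only on the $p_t$ with $t\le4i+2$. Hence $y_i$ is independent of $(p_t)_{t\ge4i-1}$. Given $y_i$, each $s\in S(y_i)\cap[4i-1,T]$ is active with probability at most $(60h)^n$, by (5). So, except with probability $T^2(60h)^n$, no such parameter is active at any query.

In that case $F^{4i}=F$ near $y_i$ for every $i$, and the simulated run coincides with the true run. If $\mathcal E$ also holds, the output fails by (8).

For large $K$ we have $144h\le\sqrt h$. Both $T^2(60h)^n$ and the bound (6) are then at most $Ch^{n/4-1}\le\frac1{10}$. Conditional on $\mathcal E$, the success probability is therefore at most $\frac19$. Averaging over the algorithm's randomness extends this to randomized algorithms. Finally, $\lfloor(T-3)/4\rfloor\ge H^{k/K}$ for large $K$. ∎

### C.2 Proof of the Lower Bound in Theorem 3

We give one reduction for each term. In each, a query to $f$ and its derivatives is simulated by at most $d$ queries to $F$. Put $M=\min\{\lambda,\rho\}$, and take $C_0$ large after all other constants are fixed.

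**The term $d\log M$.** Take $F$ from Lemma 2 with $k=d$ and $H=M^{1/3}$. Set
$$\ell=\frac{c_1\lambda}{9H},\qquad V(x)=\ell F(x/\ell).$$
Lemma 1 applies with $R=3\ell\ge1$ and $a=9\ell H/\sqrt d\le c_1r$. Moreover, $\varepsilon/\ell\le CH/\rho\le CH^{-2}$. If $\|\hat\nabla f(x)\|\le\varepsilon$, then $y=x/\ell$ satisfies
$$\|y-F(y)\|\le C\frac\varepsilon\ell\Big(1+H\frac\varepsilon\ell\Big)\le\frac1H .$$
Hence $\log(dQ)=\Omega(d\log M)$.

**The term $\lambda^2\log\rho$.** If $\rho<\lambda^2$, this term is at most $d\log M$, so assume $\rho\ge\lambda^2$. Take $F$ from Lemma 2 with $H=\rho^{1/5}$ and $k=\lfloor c\lambda^2\rfloor$, for a small absolute $c>0$. The map
$$W(y)=y+(F(y)-y)/H$$
has $C^2$ norm $O(1)$ on the ball of radius 3. Lemma 1 therefore applies to the field (4).

Here $\varepsilon\le\rho^{-1/2}$ and $\varepsilon a\sqrt d\le C\lambda^2/\rho\le C$. So $\|\hat\nabla f(x)\|\le\varepsilon$ implies $\|x-V(x)\|\le C\rho^{-1/2}\le H^{-2}$. This excludes $\|x\|\ge2$, where
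$$\|V(x)\|\le\Big(1-\frac1H\Big)\|x\|+\frac3{2H}\le\|x\|-\frac1{2H}.$$
Thus $\omega(x)=1$, and $y=U^\top x$ satisfies $\|y-F(y)\|=H\|U^\top(x-V(x))\|\le1/H$. Hence $\log(dQ)=\Omega(\lambda^2\log\rho)$.

**The term $d\log\kappa$.** We may assume that $\kappa$ exceeds a large absolute constant, since otherwise this term is $O(d\log M)$. Let $a$ be a small absolute constant; the constants $C$ below do not depend on it. Put
$$n=\lfloor d/2\rfloor,\qquad\nu=2\mu=\frac4{\kappa+1},\qquad H=(a^2/\nu)^{1/4},\qquad\ell=a\sqrt n/\nu .$$

*Step 1: a map that is hard at constant accuracy.* By Kashin (1977), there is an absolute $c_0>0$ such that every $\mathbb R^n$ has a subspace $E$ of dimension $\lfloor n/2\rfloor$ on which $\|v\|_1\ge c_0\sqrt n\|v\|$. Identify $E$ isometrically with $\mathbb R^{\lfloor n/2\rfloor}$, and take $F:E\to E$ from Lemma 2. With $\Pi$ the orthogonal projection onto $E$, define
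$$Z(y)=F(\Pi y)-\Pi y,\qquad G_j(y)=\frac6{c_0\sqrt n}\tanh\Big(\frac{2H\sqrt n}{c_0}Z_j(y)\Big).$$
The inequality $t\tanh(\beta t)\ge|t|-1/\beta$ gives $\langle G,Z\rangle\ge6\|Z\|-3/H$. Also $\langle y,Z\rangle=\langle F(\Pi y)-Z,Z\rangle\le2\|Z\|$. Subtracting, we obtain
$$\|G(y)-y\|\le1\quad\Longrightarrow\quad\|Z(y)\|\le1/H.\tag{9}$$

Since $\|DZ\|,\|D^2Z\|\le2H$, the chain rule gives $\|DG\|\le CH^2$, and $\|\nabla^2\langle\xi,G\rangle\|\le C\sqrt nH^4$ whenever $\|\xi\|_\infty\le1$. So $V(w)=\nu\ell\,G(w/\ell)$ satisfies
$$|V_j|\le Ca,\qquad\|DV\|\le Ca\sqrt\nu,\qquad\|\nabla^2\langle\xi,V\rangle\|\le Ca\nu.\tag{10}$$

*Step 2: embedding it in directions of low curvature.* Use the orthonormal coordinates
$$u_j=\frac{4x_{2j-1}-3x_{2j}}5,\qquad w_j=\frac{3x_{2j-1}+4x_{2j}}5 .$$
Fix a smooth $\phi$ supported in $(\frac12,1)$, equal to $-\frac85$ on $[0.55,0.65]$ and to $\frac65$ on $[0.75,0.85]$. Define
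$$g=\sum_{j=1}^n\phi(u_j)V_j(w),\qquad f=\tfrac12\|u\|^2+\tfrac\nu2\|w\|^2-g,$$
adding $\frac12x_d^2$ to $f$ if $d$ is odd.

By (10), the $uu$, $uw$ and $ww$ blocks of $\nabla^2g$ have norms at most $Ca$, $Ca\sqrt\nu$ and $Ca\nu$. For small $a$, this gives $\pm\nabla^2g\preceq\frac12\operatorname{diag}(I,\nu I)$. Hence $\mu I\preceq\nabla^2f\preceq\frac32I\preceq LI$. Since $g$ vanishes near 0, the minimizer of $f$ is 0.

*Step 3: decoding.* By (10), $\nabla_wg$ has norm at most $Ca\sqrt{\nu n}$ and is $Ca\sqrt\nu$-Lipschitz. Holding $w$ fixed in all the differences therefore changes $\hat\nabla g(x)$ by at most $Ca\sqrt{\nu n}$ in norm. Call the resulting vector $\Psi$. Its $j$-th pair of $x$-coordinates is
$$\tfrac12V_j(w)\Big(\phi(u_j+\tfrac45)-\phi(u_j-\tfrac45),\ \ \phi(u_j-\tfrac35)-\phi(u_j+\tfrac35)\Big).$$
This pair always has norm at most $Ca\le\frac1{40}$. If $|u_j|\le\frac1{20}$, it equals $V_j(w)(\frac35,\frac45)$, which is $(0,V_j(w))$ in the coordinates $(u_j,w_j)$.

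Suppose $\|\hat\nabla f(x)\|\le\varepsilon$. In the coordinates $(u,w)$,
$$\|(u,\nu w)-\Psi\|\le\varepsilon':=\varepsilon+Ca\sqrt{\nu n}.$$
Thus at most $(40\varepsilon')^2$ indices have $|u_j|>\frac1{20}$, and so $\|\nu w-V(w)\|\le C\varepsilon'$. Dividing by $\nu\ell=a\sqrt n$, we find that $y=w/\ell$ satisfies
$$\|y-G(y)\|\le\frac C{a\rho}+C\sqrt\nu\le1 .$$
By (9), $\Pi y$ solves the problem of Lemma 2. Since $H\ge\kappa^{1/5}$ for large $\kappa$, we get $\log(dQ)=\Omega(d\log\kappa)$.

The maximum of the three terms is at least a third of their sum. The term $\log d$ is absorbed because $d\ge2C_0^2$. ∎

### C.3 Proof of Theorem 4

Use the construction of Lemma 2 with $k=d$ and $H=K$. By Hoeffding's inequality, a vector $v$ with $n$ independent symmetric entries in $[-n^{-1/2},n^{-1/2}]$, and zeros elsewhere, satisfies
$$\max_i|\langle u_i,v\rangle|\le\Gamma\sqrt{2\log(4N)/n}$$
with probability at least $\frac12$. Choose the signs of $v_1,v_2$ so that this holds for both, and condition each $p_t$ on it. Independence and (5) are preserved, so Lemma 2(b) remains valid. The chain-rule argument for Lemma 2(a) now gives
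$$\|D^p\langle u_i,F\rangle\|\le\alpha:=C\Gamma\sqrt{(\log N)/d},\qquad p=0,1,2.$$

Put $\ell=1/(4\Gamma\alpha\sqrt d)$. Enlarging the constant in $\alpha$ if necessary, we have $\ell\le\frac1{12}$. Define
$$V(x)=\ell F(x/\ell),\qquad g(x)=\sum_i\langle u_i,V(x-u_i)\rangle,$$
$$x_0=\tfrac12\sum_i\|u_i\|^2w_i,\qquad f(x)=\tfrac12\|x-x_0\|^2-g(x).$$
The summands of $g$ are supported in disjoint balls of radius $\frac14$. Hence
$$|g|\le\ell\alpha,\qquad\|\nabla g\|\le\alpha,\qquad\|\nabla^2g\|\le\frac\alpha\ell\le\frac{C\Gamma^3\log N}{\sqrt d}\le r .$$
So $f\in\mathcal F(\mu,L)$, and its minimizer is within $\alpha\le1$ of the known point $x_0$.

The choice of $x_0$ gives $\mathcal Gf(x)=x-\mathcal Gg(x)$. By stability, $\|\mathcal Gg\|\le\Gamma\sqrt d\,\ell\alpha=\frac14$. Therefore $\|\mathcal Gf(x)\|\le\ell/K$ forces $\|x\|\le\frac12$. For such $x$ we have $g(x+u_i)=\langle u_i,V(x)\rangle$, and thus $\mathcal Gg(x)=V(x)$. It follows that $y=x/\ell$ satisfies $\|y-F(y)\|\le1/K$.

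Each query to $f$ needs at most one query to $F$, so at least $K^{d/K}$ queries are required. Since $\ell=\Theta\big(1/(\Gamma^2\sqrt{\log N})\big)$, this proves the theorem. ∎
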